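# Width Alone Can Turn Malign Overfitting Benign in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of unregularized denoising score matching with fresh noise find a test loss that is U-shaped in the width and ends on a high plateau. We ask whether this plateau is the end of the curve, and show that it need not be. For two-layer random feature networks with activation $u+\sin u$ and weights of squared norm of order $\log d$, we determine both losses of the exact empirical risk minimizer at polynomial widths, up to an additive $O(d^{-2})$. Once it overfits, the network predicts like a linear score whose sample covariance has been divided by one explicit number $r$. The plateau is the case $r\to\infty$, but further width can bring $r$ back to one. With weights on a sphere, this produces a second descent to zero test loss on Gaussian data. With weights on two spheres, both losses vanish without any normalization, from polynomially many samples. With Gaussian weights, overfitting alternates between malign and benign any prescribed number of times as the width grows.

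## 1 Introduction

Overparameterized regression models can fit their data and still generalize (Bartlett et al., 2020; Mei & Montanari, 2022). Farghly et al. (2026) argue that diffusion models cannot, unless the sample size is exponential in the dimension. They conclude that the test loss is U-shaped in the model size, and for linear random feature neural networks (RFNNs) they compute the plateau on which the U ends.

Work on nonlinear models supports this picture. With $m$ frozen noise draws per sample, Urfin et al. (2026) find an interpolation peak at width $nm$, followed by a plateau above the first minimum. They call this overfitting *malign*, and find it benign only for $m=1$. With fresh noise the peak disappears (George et al., 2025). For inner-product kernels, Latourelle-Vigeant et al. (2026) prove that the train loss vanishes while the model forgets the covariance of the data, and that still longer training makes the test loss worse.

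We ask what lies beyond the plateau. *Can a score network that has already overfitted recover the data distribution merely by becoming wider?*

It can. We keep the RFNN architecture, fresh noise, a single noise level and exact unregularized minimization, and we choose only the activation and the law of the first layer. Around each training point, the nonlinear part of the network absorbs most of the residual left by the linear part. It leaves a fraction $m_0$ of the squared *value* of this residual and a fraction $m_1$ of its squared *slope*. The train loss depends on the size of these fractions, but the fitted linear part depends only on their ratio. Both can therefore vanish without harm.

Our contributions are as follows.

- In Section 3, we obtain formulas for both losses at polynomial widths and sample sizes. They require no Gaussian or product structure of the data.
- In Section 4, we deduce benign overfitting, the exact shape of a second descent, and arbitrarily many descents of full height for Gaussian weights.
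- In Section 5, we extend benign overfitting to nonlinear polynomial score models and to time-integrated losses.

**Notations.** We write $\gamma=\mathrm N(0,I_d)$, $\xi\sim\gamma$ and $(a)_j=a(a+1)\cdots(a+j-1)$. For operators, $\|\cdot\|$ is the operator norm. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. A quantity is $d^{-\omega(1)}$ if it decays faster than every power of $d$.

## 2 Background

**Noising process.** We use the conventions of Farghly et al. (2026). The noised variable is $X_t=\alpha_tZ+\sigma_t\xi$, where $Z\sim\nu$, $\alpha_t=e^{-\kappa t}$ and $\sigma_t^2=(1-\alpha_t^2)/\kappa$, read as $2t$ if $\kappa=0$. Its density is $p_t$. Replacing $\nu$ by the empirical measure of a sample $S=(Z_1,\dots,Z_n)\sim\nu^{\otimes n}$ gives the density $\hat p_t$. The time $t>0$ is fixed until Section 5.2.

**Score matching.** The train loss is the empirical denoising loss, and the test loss is the population explicit loss:
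$$
\widehat{\mathscr L}_{\rm DSM}(s,t)=\frac1n\sum_{i=1}^n\mathbb E_\xi\big\|s(\alpha_tZ_i+\sigma_t\xi)+\xi/\sigma_t\big\|^2,\qquad
\mathscr L_{\rm ESM}(s,t)=\|s-\nabla\log p_t\|^2_{L^2(p_t)}.
$$
Both have natural scale $d$. The train loss is an upper bound on the empirical explicit loss $\widehat{\mathscr L}_{\rm ESM}(s,t)=\|s-\nabla\log\hat p_t\|^2_{L^2(\hat p_t)}$. The test loss differs from the population denoising loss by a constant (Vincent, 2011).

**Linear scores.** Let $\widehat\Sigma=n^{-1}\sum_iZ_iZ_i^T$. For $r>0$, put
$$
\Omega_r=\big(\alpha_t^2\widehat\Sigma/r+\sigma_t^2I_d\big)^{-1},\qquad s_r(x)=-\Omega_rx .
$$
The score $s_1$ minimizes the train loss among linear maps. As $r\to\infty$, $s_r$ tends to the pure-noise score $-x/\sigma_t^2$.

## 3 What a wide network learns while it overfits

**Setup.** We consider the networks
$$
s_{W,A}(x)=A\,\varrho(Wx/\sigma_t),\qquad \varrho(u)=u+\sin u,
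$$
where $W\in\mathbb R^{p\times d}$ is random and independent of $S$. We denote by $\hat s$ a minimizer of the train loss over all $A\in\mathbb R^{d\times p}$.

**Assumption 3.1.** There are constants $c_0,C_0>0$ such that $\mathbb E\|Z\|^2\le C_0d$ and, for independent $Z,Z'\sim\nu$, with probability $1-d^{-\omega(1)}$,
$$
c_0d\le\|Z\|^2\le C_0d,\qquad\|Z\pm Z'\|^2\ge c_0d .
$$

For example, this holds for $\mathrm N(0,\Sigma)$ when $\|\Sigma\|=O(1)$ and $\operatorname{Tr}\Sigma\asymp d$.

**Assumption 3.2.** Let $\ell=L\log d$. The rows of $W$ are i.i.d. copies of a spherically symmetric vector $w$ with $\mathbb P(|\|w\|^2-\ell|>1)=d^{-\omega(1)}$. For a constant $D\ge1$,
$$
n\le d^D,\qquad \psi:=\frac{p\,e^{-\ell}}n\in[d^{-D},d^D].
$$
The constant $L$ is at least a threshold $L_0(D,c_0,C_0,t,\kappa)$, which is fixed in Appendix B.2.

Both assumptions are in force throughout. The width $p=\psi nd^L$ is polynomial in $d$, and $\psi$ measures it on the relevant scale. We will examine three laws for $w$:

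- **(S1)** $\|w\|^2=\ell$;
- **(S2)** $\|w\|^2=\ell\pm1$, each with probability $1/2$;
- **(G)** $w\sim\mathrm N(0,\ell I_d/d)$.

### 3.1 Warm-up: a residual that no width removes

Under (S1), every combination $g$ of the sine features solves the Helmholtz equation $\Delta g=-\ell g$. This limits how well it can fit an affine function.

**Lemma 3.1.** *Let $g$ be a finite linear combination of functions $\sin(\langle w,\cdot\rangle+c)$ with $\|w\|^2=\ell$. For every affine function $y$,*
$$
\|y-g\|^2_{L^2(\gamma)}\ge\frac{\ell^2}{\ell^2+2d+4}\,\|y\|^2_{L^2(\gamma)} .
$$

The proof is in Appendix B.1. The fraction left over is about $\ell^2/2d$, both for constant and for linear $y$. If the sines attain this bound around every training point, the linear part sees a tiny multiple of its usual loss. Its minimizer is then unchanged, although the train loss is almost zero.

### 3.2 Both losses at polynomial width

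Let $\mathsf K$ be the integral operator on $L^2(\gamma)$ with kernel $\mathbb E_w\cos\langle w,\xi-\xi'\rangle$. Define
$$
\mathsf M=\Big(I+\frac pn\mathsf K\Big)^{-1},\qquad m_0=\langle1,\mathsf M1\rangle,\qquad m_1=\langle\xi_1,\mathsf M\xi_1\rangle,\qquad r=\frac{m_1}{m_0}.
$$
Define $v_0,v_1$ like $m_0,m_1$, with $\mathsf M-\mathsf M^2$ in place of $\mathsf M$. These numbers depend neither on $\nu$ nor on $t$.

**Theorem 3.1.** *With high probability, $\hat s$ is unique and*
$$
\begin{aligned}
\widehat{\mathscr L}_{\rm DSM}(\hat s,t)&=\mathcal T+O(d^{-2}),\\
\mathscr L_{\rm ESM}(\hat s,t)&=\mathscr L_{\rm ESM}(s_r,t)+\mathcal V+O(d^{-2}),\\
\|\hat s-s_r\|^2_{L^2(p_t)}&=\mathcal V+O(d^{-2}),
\end{aligned}
$$
*where*
$$
\mathcal T=m_1\big(d\sigma_t^{-2}-\operatorname{Tr}\Omega_r\big),\qquad
\mathcal V=v_0\alpha_t^2\operatorname{Tr}(\widehat\Sigma\Omega_r^2)+v_1\sigma_t^{-2}\|I_d-\sigma_t^2\Omega_r\|_{\rm F}^2 .
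$$
*Moreover, $0\le\mathcal V\le\mathcal T=O(dm_0)$.*

Once the train loss is $o(d)$, the network thus agrees with $s_r$ on test inputs up to $o(d)$. The harm done by overfitting is then decided by $r$ alone.

The proof, given in Appendix B.2, expands the features in Hermite polynomials around each training point. The high degrees act as a ridge penalty. The low degrees decouple across training points and are controlled by a matrix Bernstein inequality. The train loss turns out to be strongly convex in $A$, so $\hat s$ is also the limit of gradient flow from any initialization.

## 4 Fine-grained analysis of the learning curve

We now evaluate $r$ for the three weight laws. In each statement, $D$ is taken large enough to include the widths considered. The proofs are in Appendix B.3.

### 4.1 Benign overfitting with spherical weights

**Theorem 4.1.** *The following hold with high probability.*

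1. *Under (S1) with $\psi\ge d^3$, we have $\widehat{\mathscr L}_{\rm DSM}(\hat s,t)=O(\log^2d)$.*
2. *Under (S2) with $\psi\ge d^5$, we have $\widehat{\mathscr L}_{\rm DSM}(\hat s,t)=O(d^{-1}\log^4d)$.*

*In both cases, $\|\hat s-s_1\|^2_{L^2(p_t)}=O(d^{-1}\log^4d)$. If in addition $\nu=\mathrm N(0,\Sigma)$ with $\|\Sigma\|=O(1)$, and $n\ge d$, then*
$$
\mathscr L_{\rm ESM}(\hat s,t)=O\Big(\frac{d^2}n+\frac{\log^4d}d\Big).
$$

The term $d^2/n$ is the parametric rate for an unknown covariance. For Gaussian data, both losses are $o(d)$ as soon as $n/d\to\infty$. Under (S2), both tend to zero without normalization as soon as $n/d^2\to\infty$.

**Remark 4.1 (The Fisher information bound).** Lemma 3.1 of Farghly et al. (2026) bounds the expected sum of the two explicit losses from below by $\frac12\mathbb E\,\mathscr J(\hat p_t\|p_t)$, where $\mathscr J$ is the Fisher information. Its proof averages over $S$ with the score held fixed, and the bound does not extend to data-dependent scores. Indeed, take $\nu=\mathrm N(0,\beta I_d)$ and $n/d\to\infty$. Theorem 4.1 gives $\mathscr J(\hat p_t)=d\sigma_t^{-2}-\min_s\widehat{\mathscr L}_{\rm DSM}(s,t)=d\sigma_t^{-2}-o(d)$. Hence $\mathbb E\,\mathscr J(\hat p_t\|p_t)=\mathbb E\,\mathscr J(\hat p_t)-\mathscr J(p_t)$ has order $d$. Yet $\hat s$, replaced by $0$ on the exceptional event, has expected losses $o(d)$.

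### 4.2 The second descent

In the rest of this section, $\nu=\mathrm N(0,\beta I_d)$ and $n/d\to\infty$. We write
$$
\theta=\frac{\alpha_t^2\beta}{\sigma_t^2},\qquad
\mathrm{Train}=\frac{\sigma_t^2}d\widehat{\mathscr L}_{\rm DSM}(\hat s,t),\qquad
\mathrm{Test}=\frac{\sigma_t^2}d\mathscr L_{\rm ESM}(\hat s,t),\qquad
\mathcal P=\frac{\theta^2}{1+\theta}.
$$
Here $\mathcal P$ is the normalized test loss of the pure-noise score. It is also the plateau in Proposition 4.1 of Farghly et al. (2026), in the limit where their linear network interpolates.

**Proposition 4.1 (Double descent).** *Under (S1), the following limits hold in probability.*

1. *If $\psi\to x\in[0,\infty)$, then*
$$
\mathrm{Train}\to\frac\theta{1+\theta+x},\qquad \mathrm{Test}\to\frac{\mathcal Px^2+\theta x}{(1+\theta+x)^2}.
$$
2. *If $\psi\to\infty$ and $\psi\ell^3/(2d^2)\to\zeta\in[0,\infty]$, then*
$$
\mathrm{Train}\to0,\qquad\mathrm{Test}\to\frac{\mathcal P}{(1+(1+\theta)\zeta)^2}.
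$$

A network of width $p<d$ takes values in a $p$-dimensional subspace, so it has $\mathrm{Test}\ge(1-p/d)/(1+\theta)$. The test loss therefore starts high, is near zero for small $\psi$, and climbs to $\mathcal P$ as the network overfits. This is the familiar U. The plateau lasts while $1\ll\psi\ll d^2/\ell^3$, and the test loss then returns to zero.

### 4.3 Repeated descents with Gaussian weights

Under (G), the norms of the weights fluctuate, and a wide enough network removes the residual of Lemma 3.1. A smaller residual of the same kind then takes over, and the cycle repeats.

**Theorem 4.2.** *Assume (G), and let $j$ be an integer with $1\le j\le D/2$. The following limits hold in probability.*

1. *If $\psi\sim(d/\ell)^{2j-1}$, then $\mathrm{Train}\to0$ and $\mathrm{Test}\to\mathcal P$.*
2. *If $\psi=x\,(d/\ell)^{2j}$ with $x\to0$ and $\ell x\to\infty$, then $\mathrm{Train}\to0$ and $\mathrm{Test}\to0$.*

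Only $p$ varies between these regimes. Since $D$ is arbitrary, a single learning curve can contain any prescribed number of descents from $\mathcal P$ to zero, all at vanishing train loss.

**Remark 4.2.** At $\psi=(d/\ell)^5$, Gaussian weights overfit malignly. Rescaling each row to length $\sqrt\ell$ changes it by a factor $1+o(1)$. By Theorem 4.1, the retrained network then overfits benignly.

## 5 Extending benign overfitting

The proofs for this section are in Appendix B.4.

### 5.1 Nonlinear score models

So far the part of the network that generalizes has been linear. A sine layer can also be trained jointly with a nonlinear model.

**Proposition 5.1.** *Fix $k\ge1$ and $C_{\mathcal F}>0$. Let $\mathcal F$ be any set of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $k$, such that $0\in\mathcal F$ and $\|\Delta h\|^2_{L^2(\hat p_t)}\le C_{\mathcal F}\,d$ for all $h\in\mathcal F$. Assume (S1) and $\psi\ge d^{k+2}$. With high probability, every minimizer $\hat s=\hat h+\hat A\sin(W\cdot/\sigma_t)$ of the train loss over $\mathcal F\times\mathbb R^{d\times p}$ satisfies*
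$$
\widehat{\mathscr L}_{\rm DSM}(\hat s,t)+\|\hat s-\hat h\|^2_{L^2(p_t)}=O(\log^2d),\qquad
\widehat{\mathscr L}_{\rm DSM}(\hat h,t)\le\inf_{h\in\mathcal F}\widehat{\mathscr L}_{\rm DSM}(h,t)+O\Big(\frac d{\log d}\Big).
$$

The class need not be convex, and the condition on the Laplacian is automatic for multilinear polynomials. Suppose that the empirical and population denoising losses differ by $o(d)$ uniformly on $\mathcal F$. Then the proposition gives
$$
\mathscr L_{\rm ESM}(\hat s,t)\le\inf_{h\in\mathcal F}\mathscr L_{\rm ESM}(h,t)+o(d).
$$
The overfitted network is thus as good as the best score in $\mathcal F$, whether or not the data are Gaussian.

### 5.2 Time-integrated losses

Since $r$ does not depend on $t$, one width is benign at all noise levels in a window.

**Proposition 5.2.** *Fix $0<\epsilon<T$ and a finite measure $\varpi$ on $[\epsilon,T]$, and let $L_0$ depend on this interval. Use the same $W$ at all times, and fit one readout for each time. Then the bounds of Theorem 4.1 hold for the corresponding quantities integrated against $\varpi$.*

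This is consistent with Theorem 3.1 of Farghly et al. (2026), whose proof requires a horizon that grows with $d$, so that the forward process mixes. Our horizon is fixed.

## 6 Related works & Conclusion

**Solvable diffusion models.** George et al. (2025) and Urfin et al. (2026) derive RFNN learning curves for $p\asymp n\asymp d$. The closest analysis to ours is that of Latourelle-Vigeant et al. (2026). They split a kernel score into a linear map and bumps that absorb the mean residual around each sample, and show that this erases the covariance. In our terms, their mechanism is $m_0\ll m_1$, and the first ascent in Proposition 4.1 is its finite-width counterpart. To our knowledge, the return of $m_1/m_0$ to one, and the benign overfitting and repeated descents that follow from it, are new.

**Benign overfitting in regression.** The split into a simple and a spiky component is standard (Bartlett et al., 2021). So is the fact that high-degree features have a nearly scalar Gram matrix (Ghorbani et al., 2021). Haas et al. (2023) obtain benign overfitting in regression by adding a high-frequency sinusoid to the activation. In score matching this device alone is not enough, as the first part of Theorem 4.2 shows. Sine features go back to Rahimi & Recht (2007), and the activation $u+\sin u$ appears in Ziyin et al. (2020). Multiple descent in kernel regression (Liang et al., 2020) comes from peaks of the variance. In Theorem 4.2, $\mathcal V=o(d)$ in every regime, and it is the bias that oscillates.

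**Conclusion.** Neither the plateau nor the failure of benign overfitting is forced by the denoising objective at a given noise level. In our networks, both are decided by the ratio of two vanishing residuals, and the width alone can move this ratio back and forth. The results are asymptotic. They use a particular activation, a first layer larger than usual by a factor of order $\sqrt{\log d}$, and widths whose exponent is large and not optimized. They concern score matching losses, and we make no claim about generated samples or U-Nets.

## A Additional Technical Background

### A.1 Hermite and Laguerre bases

Let $(h_\mu)_{\mu\in\mathbb N^d}$ be the orthonormal Hermite basis of $L^2(\gamma)$. With $R=\|w\|^2$, we have
$$
e_w:=e^{\mathrm i\langle w,\cdot\rangle}=e^{-R/2}\sum_\mu\frac{(\mathrm iw)^\mu}{\sqrt{\mu!}}h_\mu,\qquad
\langle f,\mathsf Kf\rangle=\mathbb E_w|\langle f,e_w\rangle|^2. \tag{1}
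$$

Let $\Delta^*$ be the adjoint of the Laplacian in $L^2(\gamma)$. It raises the Hermite degree by two, and $\Delta\Delta^*-\Delta^*\Delta=2d+4m$ on degree $m$. A homogeneous harmonic polynomial $Y$ of degree $k$ has Hermite degree $k$. For such a $Y$ of unit norm, put
$$
Y^{(j)}=\frac{(-\Delta^*)^jY}{\sqrt{N_{k,j}}},\qquad N_{k,j}=4^jj!\,(d/2+k)_j .
$$
The commutation relation gives
$$
\Delta Y^{(j)}=-\sqrt{4j(d/2+k+j-1)}\;Y^{(j-1)}. \tag{2}
$$
As $Y$ runs over orthonormal bases of the harmonics of each degree, the $Y^{(j)}$ form the orthonormal Laguerre basis of $L^2(\gamma)$.

Since $\Delta e_w=-Re_w$, we have $\int Y^{(j)}e_w\,d\gamma=\mathrm i^kY(w)e^{-R/2}R^j/\sqrt{N_{k,j}}$. Distinct basis harmonics are orthogonal on every sphere, and $\mathbb E[Y(w)^2\mid R]=R^k/(2^k(d/2)_k)$. Hence $\mathsf K$ is block diagonal, and its block on $(Y^{(j)})_{j\ge0}$ is
$$
\frac{\mathbb E\big[R^ke^{-R}\,\mathbf f_k(R)\mathbf f_k(R)^T\big]}{2^k(d/2)_k},\qquad
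\mathbf f_k(R)=\big(R^j/\sqrt{N_{k,j}}\big)_{j\ge0}. \tag{3}
$$
We extend the notation of Section 3.2 by setting $m_k=\langle Y,\mathsf MY\rangle$ and $v_k=\langle Y,(\mathsf M-\mathsf M^2)Y\rangle$.

### A.2 Quoted results

**Gaussian kernel** (Rasmussen & Williams, 2006, §4.3.1). Let $q\in(0,1)$ and $\varkappa=(1+q)/(1-q)$. On $L^2(\mathrm N(0,1))$, the kernel $\exp\big(-\frac{q(x-x')^2}{2(1-q)^2}\big)$ has eigenvalues $(1-q)q^m$ for $m\ge0$. An orthonormal eigenbasis is $g_m(x)=\varkappa^{1/4}e^{-(\varkappa-1)x^2/4}h_m(\sqrt\varkappa x)$.

**Bessel functions** (Watson, 1944, Chapter XV). For $a>1$, the function $\Phi_a(x)=\sum_j(-x)^j/(j!(a)_j)$ equals $\prod_m(1-x/x_m)$, with real zeros $x_m>(a-1)^2/4$. Comparing linear terms gives $\sum_m1/x_m=1/a$. Therefore
$$
0\le\Phi_a(x)\le e^{-x/a}\qquad\text{for }0\le x\le(a-1)^2/4. \tag{4}
$$

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.4). Let $X_j$ be independent centered symmetric $N\times N$ matrices with $\|X_j\|\le b$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then $\mathbb P(\|\sum_jX_j\|\ge x)\le2N\exp\big(-\frac{x^2/2}{v+bx/3}\big)$.

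**Sample covariance** (Vershynin, 2018, §4.7). For $\nu=\mathrm N(0,\Sigma)$ and $n\ge d$, we have $\|\widehat\Sigma-\Sigma\|=O(\|\Sigma\|\sqrt{d/n})$ with high probability.

## B Omitted Proofs

### B.1 Proof of Lemma 3.1

Let $u=\Delta^*y+\ell y$. Then $\langle g,u\rangle=\langle\Delta g+\ell g,y\rangle=0$. Since $\Delta y=0$, we have $\langle y,u\rangle=\ell\|y\|^2$, and the commutation relation gives $\|u\|^2\le(2d+4+\ell^2)\|y\|^2$. The claim follows by applying the Cauchy–Schwarz inequality to $\langle y-g,u\rangle=\ell\|y\|^2$. ∎

### B.2 Proof of Theorem 3.1

**Conventions.** Put $\eta=d^{-D-8}$ and $J=\lceil15D+72\rceil$. Since $pe^{-\ell}=n\psi\le d^{2D}$,
$$
pe^{-\ell}d^{-J/3}\le\eta^3. \tag{5}
$$
Call a quantity *negligible* if it is $O(d^Ce^{-c\ell})$ for some $C,c>0$ that do not depend on $L$. Every $d^{-\omega(1)}$ quantity is negligible. Negligibility is preserved by square roots and by multiplication with powers of $d$ that do not depend on $L$. Only finitely many negligible bounds occur below. We fix $L_0$ so that all of them are $O(\eta^3)$ when $L\ge L_0$.

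For positive operators, write $X'\simeq X$ if $(1-O(\eta))X\preceq X'\preceq(1+O(\eta))X$. When $X\succeq I$, this implies $\|X'^{-1}-X^{-1}\|=O(\eta)$.

**Good events.** Put $z_i=\alpha_tZ_i/\sigma_t$ and $\Gamma=n^{-1}\sum_iz_iz_i^T$. By Assumption 3.1, there is a shell $\mathcal S=\{c_1d\le\|z\|^2\le C_1d\}$ that contains, with probability $1-d^{-\omega(1)}$, all $z_i$, all $z_i+z_{i'}$, and all $z_i-z_{i'}$ with $i\ne i'$. We fix such a dataset, so that $\operatorname{Tr}\Gamma=O(d)$.

We also condition the law of $w$ on $|R-\ell|\le1$. Then $\langle\xi_1,\mathsf K\xi_1\rangle=\mathbb E[Re^{-R}]/d\le e^{-\ell}$ for large $d$, and Jensen's inequality gives
$$
m_1\ge(1+\psi)^{-1}\ge d^{-D}/2. \tag{6}
$$
The conditioning changes the law of $W$ in total variation, and $\mathsf M$ in norm, by $d^{-\omega(1)}$. Because $\sigma_t^2\Omega_r=m_1(m_0\Gamma+m_1I_d)^{-1}$, it follows from (6) that the formulas of the theorem also change by $d^{-\omega(1)}$. The conditioning therefore loses no generality.

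Let $\mathcal A$ be the event that $|\langle w_j,w_{j'}\rangle|\le d^{-1/3}$ for all $j\ne j'$. The spherical cap bound gives $\mathbb P(\mathcal A^c)\le2p^2\exp(-d^{1/3}/(2(\ell+1)^2))=d^{-\omega(1)}$.

**Reformulation.** Let $\mathcal H=L^2(\gamma)^n$, with $\|y\|^2=n^{-1}\sum_i\|y_i\|^2$. Operators on $L^2(\gamma)$ act on $\mathcal H$ componentwise. Let $P$ be the projection onto Hermite degrees at most $J$, and let $P^\perp=I-P$. The space $\mathcal H_J=P\mathcal H$ has dimension at most $n(d+1)^J$. Define
$$
\phi_w=\big(\sqrt2\sin\langle w,z_i+\cdot\rangle\big)_{i\le n},\qquad
Va=\sum_ja_jP\phi_{w_j},\qquad
H_{jj'}=\langle P^\perp\phi_{w_j},P^\perp\phi_{w_{j'}}\rangle .
$$
After rescaling $A$, the network satisfies $-\sigma_ts(\sigma_tx)=Bx+A\sqrt2\sin(Wx)$ with $B=\sqrt2AW$. The loss $\sigma_t^2\widehat{\mathscr L}_{\rm DSM}$ is a sum over the rows of $A$. If row $k$ is $a\in\mathbb R^p$, it contributes
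$$
\|y_b-Va\|^2+a^THa,\qquad b=\sqrt2W^Ta,\qquad y_b=\big(\langle\mathbf e_k-b,\xi\rangle-\langle b,z_i\rangle\big)_{i\le n}\in\mathcal H_J, \tag{7}
$$
where $\mathbf e_k$ is the $k$th coordinate vector. We need four lemmas.

**Lemma B.1.** *Uniformly over $z\in\mathcal S$, $|\mu|\le2J$ and $|R-\ell|\le1$, the quantity $\mathbb E[w^\mu e^{\mathrm i\langle w,z\rangle}\mid R]$ is negligible.*

*Proof.* Up to a factor of modulus one, it equals $\partial_z^\mu\Phi_{d/2}(R\|z\|^2/4)$. We have $\Phi_a'=-\Phi_{a+1}/a$, and $R(1+\|z\|)/d\le1$ for large $d$. The derivative is therefore a sum of $O(1)$ terms of the form $O(1)\,\Phi_{d/2+m}(R\|z\|^2/4)$ with $0\le m\le2J$. The argument has order $\ell d=o(d^2)$, so (4) bounds each term by $O(e^{-c_1\ell/4})$. ∎

**Lemma B.2 (High degrees).** *On $\mathcal A$, we have $\|H-I_p\|\le\eta$. Moreover, $I+\frac pnP\mathsf KP\simeq I+\frac pn\mathsf K$.*

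*Proof.* By (1), if $|\langle w,w'\rangle|\le d^{-1/3}$, then
$$
|\langle P^\perp e_w,P^\perp e_{w'}\rangle|=e^{-(\|w\|^2+\|w'\|^2)/2}\Big|\sum_{m>J}\frac{\langle w,w'\rangle^m}{m!}\Big|=O(e^{-\ell}d^{-J/3}). \tag{8}
$$
Each component of $\phi_w$ is a bounded combination of $e_w$ and $e_{-w}$. By (5), the off-diagonal absolute row sums of $H$ are thus $O(\eta^3)$. For the diagonal, $\|\phi_w\|^2=1+O(e^{-2R})$, and
$$
\|P\phi_w\|^2\le2e^{-R}\sum_{m\le J}\frac{R^m}{m!}\quad\text{is negligible.} \tag{9}
$$
This proves the first claim.

The squared Hilbert–Schmidt norm of $P^\perp\mathsf KP^\perp$ is $\mathbb E|\langle P^\perp e_w,P^\perp e_{w'}\rangle|^2$ for independent $w,w'$. The integrand is at most one, and (8) applies with probability $1-d^{-\omega(1)}$. Hence $\frac pn\|P^\perp\mathsf KP^\perp\|\le\eta^2$. With $X=(\frac pn\mathsf K)^{1/2}$, we get $\|Xf-XPf\|\le\eta\|f\|$. The norms $(\|f\|^2+\|Xf\|^2)^{1/2}$ and $(\|f\|^2+\|XPf\|^2)^{1/2}$ therefore agree within a factor $1\pm\eta$. ∎

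On $\mathbb R^d\oplus\mathcal H_J$, let $\Pi$ be the projection onto the second summand. Let $U$ be the matrix with columns $u_j=(\sqrt2w_j,P\phi_{w_j})$. On $\mathcal A$, define
$$
G=UH^{-1}U^*+\Pi,\qquad G_2=VH^{-1}V^*+I .
$$

**Lemma B.3 (Low degrees).** *With probability $1-d^{-\omega(1)}$, for all $b\in\mathbb R^d$ and $y\in\mathcal H_J$,*
$$
\|G^{-1}(b,y)-(0,\mathsf My)\|=O(\eta)\|(b,y)\|,\qquad\|G_2^{-1}y-\mathsf My\|=O(\eta)\|y\| .
$$

*Proof.* Let $\Lambda=2p\,\mathbb ER/d$. Since $\Lambda\ge p/d\ge d^{-D-1}e^\ell$, the quantity $1/\Lambda$ is negligible. Put
$$
\bar G=\Lambda I_d\oplus\Big(I+\frac pnP\mathsf KP\Big)\succeq I .
$$

We first compare $\mathbb E[UU^*]+\Pi$ with $\bar G$. Their upper left blocks coincide. An orthonormal basis of $\mathcal H_J$ is obtained by placing $\sqrt n\,h_\mu$ in component $i$. By (1), the coordinates of $P\phi_w$ in this basis are
$$
\sqrt{2/n}\;e^{-R/2}\frac{w^\mu}{\sqrt{\mu!}}\sin\Big(\langle w,z_i\rangle+\frac{|\mu|\pi}2\Big).
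$$
In the lower right block, use $2\sin x\sin x'=\cos(x-x')-\cos(x+x')$. The difference terms with $i=i'$ give exactly $\frac pnP\mathsf KP$. Every other term oscillates at a frequency $z_i\pm z_{i'}\in\mathcal S$. By Lemma B.1, it contributes $O(\psi)$ times a negligible quantity.

In the off-diagonal blocks, the frequency is $z_i\in\mathcal S$. After multiplication by $\Lambda^{-1/2}$, each entry is $O(\sqrt{d\psi})$ times a negligible quantity. The dimension is bounded by a power of $d$ that does not depend on $L$. It follows that $\bar G^{-1/2}(\mathbb E[UU^*]+\Pi)\bar G^{-1/2}-I$ has negligible norm.

Next, consider the positive semidefinite matrices $X_j=\bar G^{-1/2}u_ju_j^*\bar G^{-1/2}$. They satisfy
$$
\|X_j\|\le b_*:=2(\ell+1)/\Lambda+\sup_w\|P\phi_w\|^2,
$$
and $b_*$ is negligible by (9). Also $\sum_j\mathbb EX_j^2\preceq b_*\sum_j\mathbb EX_j\preceq2b_*I$. Since $b_*=O(\eta^3)$, Bernstein's inequality gives $\|\sum_j(X_j-\mathbb EX_j)\|\le\eta$ with probability $1-d^{-\omega(1)}$.

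On this event, $UU^*+\Pi\simeq\bar G$. The first part of Lemma B.2 then gives $G\simeq\bar G$, and the same relation holds between the lower right blocks. We conclude by taking inverses and using the second part of Lemma B.2. ∎

Now let $z=\alpha_tZ/\sigma_t$ be a fresh sample, and put $X=z+\xi$ and $\Psi=\sqrt2\sin(WX)$. With expectations over $(z,\xi)$, define
$$
\varepsilon_t=\|\mathbb E[\Psi\Psi^T]-I_p\|+\|\mathbb E[\Psi z^T]\|_{\rm F}+\|\mathbb E[\Psi\xi^T]\|_{\rm F}.
$$

**Lemma B.4 (Test inputs).** *The quantity $\mathbb E_W[\varepsilon_t\mathbf 1_{\mathcal A}]$ is negligible.*

*Proof.* Let $\varphi$ and $\chi$ be the characteristic functions of $z$ and $w$, and let $z'$ be an independent copy of $z$. By Assumption 3.1 and Lemma B.1, $\chi_*:=\mathbb E\chi(z-z')^2$ is negligible. Integrating over $\xi$ gives
$$
\mathbb E[\Psi_j\Psi_{j'}]=\operatorname{Re}\Big[e^{-\|w_j-w_{j'}\|^2/2}\varphi(w_j-w_{j'})-e^{-\|w_j+w_{j'}\|^2/2}\varphi(w_j+w_{j'})\Big].
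$$
The diagonal entries are $1+O(e^{-2\ell})$. Off the diagonal, both exponentials are $O(e^{-\ell})$ on $\mathcal A$, and $\mathbb E_W|\varphi(w_j\pm w_{j'})|^2=\chi_*$ by Fubini's theorem. On $\mathcal A$, the off-diagonal part thus has expected squared Frobenius norm $O(p^2e^{-2\ell}\chi_*)$.

Similarly,
$$
\mathbb E[\Psi_jz]=\sqrt2e^{-\|w_j\|^2/2}\operatorname{Im}\mathbb E[ze^{\mathrm i\langle w_j,z\rangle}],\qquad
\mathbb E[\Psi_j\xi]=\sqrt2e^{-\|w_j\|^2/2}w_j\operatorname{Re}\varphi(w_j).
$$
By Fubini's theorem and the Cauchy–Schwarz inequality,
$$
\mathbb E_w\big\|\mathbb E[ze^{\mathrm i\langle w,z\rangle}]\big\|^2=\mathbb E[\langle z,z'\rangle\chi(z-z')]\le\mathbb E\|z\|^2\sqrt{\chi_*},\qquad
\mathbb E_w|\varphi(w)|^2\le\sqrt{\chi_*}.
$$
The last two terms of $\varepsilon_t$ therefore have second moment $O(pe^{-\ell}d\sqrt{\chi_*})$. All these bounds are negligible because $pe^{-\ell}\le d^{2D}$. ∎

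*Proof of Theorem 3.1.* We work on $\mathcal A$ and on the event of Lemma B.3. Since $H\succeq I_p/2$, the loss (7) is strongly convex and has a unique minimizer $\hat a$. Comparison with $a=0$ gives $\|\hat a\|^2\le2$.

**Step 1: eliminating the sines.** For fixed $b$, minimizing (7) amounts to minimizing $a^THa+\|\rho\|^2$ subject to $Ua+(0,\rho)=(b,y_b)$. By Lagrange multipliers, the minimum and the optimal residual are
$$
Q(b)=\langle(b,y_b),G^{-1}(b,y_b)\rangle,\qquad\rho(b)=\Pi G^{-1}(b,y_b).
$$
The operator $\mathsf M$ commutes with orthogonal changes of variables. Hence
$$
\bar Q(b):=\langle y_b,\mathsf My_b\rangle=m_0\,b^T\Gamma b+m_1\|b-\mathbf e_k\|^2 .
$$
Let $\bar B=(I_d+\Gamma/r)^{-1}=\sigma_t^2\Omega_r$. The minimizer of $\bar Q$ is $\bar b=\bar B\mathbf e_k$. It satisfies $\|\bar b\|\le1$ and $\bar Q(\bar b)=m_1(1-\bar B_{kk})$.

**Step 2: perturbation.** The map $b\mapsto(b,y_b)$ is affine. Its linear part has norm $O(\sqrt d)$, and its value at $0$ has norm one. By Lemma B.3, the values, gradients and Hessians of $Q$ and $\bar Q$ at $\bar b$ differ by $O(d\eta)$. By (6), this gives $\nabla^2Q\succeq m_1I_d$, so the minimizer $\hat b$ of $Q$ satisfies
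$$
\|\hat b-\bar b\|=O(d\eta/m_1)=O(d^{-7}).
$$
Consequently,
$$
Q(\hat b)=\bar Q(\bar b)+O(d^{-6}),\qquad\|\rho(\hat b)\|^2=\|\mathsf My_{\bar b}\|^2+O(d^{-6}).
$$
Subtracting these gives $\hat a^TH\hat a$. With Lemma B.2, we obtain
$$
\|\hat a\|^2=\langle y_{\bar b},(\mathsf M-\mathsf M^2)y_{\bar b}\rangle+O(d^{-6})=v_0\,\bar b^T\Gamma\bar b+v_1\|\bar b-\mathbf e_k\|^2+O(d^{-6}).
$$
Summing over $k$ yields the formula for the train loss, together with
$$
\|\hat B-\bar B\|_{\rm F}=O(d^{-6}),\qquad\|\hat A\|_{\rm F}^2=\sigma_t^2\mathcal V+O(d^{-5}). \tag{10}
$$
Since $0\preceq\mathsf M-\mathsf M^2\preceq\mathsf M$, we have $0\le\mathcal V\le\mathcal T$. Also $\bar Q(\bar b)\le\bar Q(\mathbf e_k)=m_0\Gamma_{kk}$, so $\mathcal T=O(dm_0)$.

**Step 3: the test loss.** Recall that $\|\hat A\|_{\rm F}^2\le2d$, $\|\hat B\|\le2$ and $\mathbb E\|X\|^2=O(d)$. Expanding the squares and using (10),
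$$
\begin{aligned}
\mathbb E\|\hat BX+\hat A\Psi-\xi\|^2&=\mathbb E\|\bar BX-\xi\|^2+\sigma_t^2\mathcal V+O(d\varepsilon_t+d^{-2}),\\
\mathbb E\|\hat BX+\hat A\Psi-\bar BX\|^2&=\sigma_t^2\mathcal V+O(d\varepsilon_t+d^{-2}).
\end{aligned} \tag{11}
$$
By Lemma B.4 and Markov's inequality, $\varepsilon_t\le\eta$ with high probability. After division by $\sigma_t^2$, the first line compares the population denoising losses of $\hat s$ and $s_r$, and hence their test losses. The second line is the remaining formula. ∎

### B.3 Omitted proofs of Section 4

Put $\delta=\ell^2/(2d)$. For fixed $k$, define
$$
\tau_k=\frac{\ell^k}{2^k(d/2)_k}\sim\Big(\frac\ell d\Big)^k,\qquad
\delta_k=\sum_{j\ge1}\frac{\ell^{2j}}{N_{k,j}}=\delta\big(1+O(\ell^2/d)\big).
$$

**Lemma B.5.**

1. *Under (S1),*
$$
m_k=\frac{1+\psi\tau_k\delta_k}{1+\psi\tau_k(1+\delta_k)},\qquad v_k=\frac{\psi\tau_k}{(1+\psi\tau_k(1+\delta_k))^2}.
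$$
*In particular, $\psi\ge d^{k+2}$ implies $m_k=\delta(1+O(\ell^2/d))$ and $v_k=O(d^{-2})$.*
2. *Under (S2) with $\psi\ge d^5$, for $k\in\{0,1\}$,*
$$
m_k=\frac{(\ell^2-1)^2}{8d^2}\big(1+O(\ell^2/d)\big),\qquad v_k=O(d^{-3}).
$$
3. *Under (G), let $q\in(0,1)$ solve $q/(1-q)^2=\ell/d$, and put $\psi'=\frac pn(1-q)^d$. Then $q\sim\ell/d$ and $\psi'\sim\psi$. For $k\in\{0,1\}$,*
$$
m_k=\sum_{i\ge0}\frac{\pi_{k,i}}{1+\psi'q^{2i+k}},\qquad\pi_{k,i}=(1-q^2)^{d/2+k}\frac{(d/2+k)_i}{i!}q^{2i}.
$$

*Proof.* **Part 1.** By (3), the block of $\frac pn\mathsf K$ is $\psi\tau_k\mathbf f\mathbf f^T$. The vector $\mathbf f=\mathbf f_k(\ell)$ has first coordinate $1$ and squared norm $1+\delta_k$. Inverting this rank-one perturbation of the identity gives both formulas. If $\psi\ge d^{k+2}$, then for large $d$ we have $\psi\tau_k\ge d^2$ and $\psi\tau_k\delta_k\ge d$, which give the estimates.

**Part 2.** Let $R_\pm=\ell\pm1$ and $\mathbf f_\pm=\mathbf f_k(R_\pm)$. The block is $\sum_\pm\vartheta_\pm\mathbf f_\pm\mathbf f_\pm^T$, with $\vartheta_\pm\ge c\psi/d$ for a constant $c>0$. The $2\times2$ minors of $(\mathbf f_-,\mathbf f_+)$ are
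$$
M_{ij}=\frac{R_-^iR_+^j-R_+^iR_-^j}{\sqrt{N_{k,i}N_{k,j}}},\qquad|M_{ij}|\le\frac{2jR_+^{i+j-1}}{(2d)^{(i+j)/2}}\quad(i<j).
$$
The squared distance from the first basis vector to the span of $\mathbf f_\pm$ is a ratio of Gram determinants. By the Cauchy–Binet formula, it equals
$$
\frac{\sum_{1\le i<j}M_{ij}^2}{\sum_{0\le i<j}M_{ij}^2}=\frac{M_{12}^2}{M_{01}^2}\big(1+O(\ell^2/d)\big)=\frac{(\ell^2-1)^2}{8d^2}\big(1+O(\ell^2/d)\big).
$$
The Gram matrix of $\mathbf f_\pm$ has trace at most $3$ and determinant at least $M_{01}^2\ge1/d$. The two nonzero eigenvalues of the block are therefore at least $c\psi/(3d^2)$. It follows that $m_k$ exceeds the squared distance by $O(d^2/\psi)=O(d^{-3})$, and that $v_k=O(d^{-3})$.

**Part 3.** We have $q=\ell/d+O(\ell^2/d^2)$, which gives both equivalences. The kernel is a product of the one-dimensional kernels of Appendix A.2. Products of the $g_m$ with total index $m$ therefore have eigenvalue $(1-q)^dq^m$. Using $\sum_mu^mh_m(x)/\sqrt{m!}=e^{ux-u^2/2}$, Gaussian integration gives
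$$
\sum_m\frac{u^m}{\sqrt{m!}}\langle x^k,g_m\rangle=(1-q^2)^{1/4+k/2}\,u^ke^{qu^2/2},\qquad k\in\{0,1\}.
$$
Thus $\sum_m\langle x^k,g_m\rangle^2u^m=u^k\big(\frac{1-q^2}{1-q^2u^2}\big)^{1/2+k}$. Multiplying over the $d$ coordinates replaces the exponent $1/2+k$ by $d/2+k$. Hence $\xi_1^k$ has spectral mass $\pi_{k,i}$ at total index $2i+k$, as claimed. ∎

*Proof of Theorem 4.1.* The bounds on the train loss follow from $\mathcal T=O(dm_0)$ and Lemma B.5. In both cases, that lemma also gives $r=1+O(\ell^2/d)$ and $\sigma_t^2\mathcal V\le v_0\operatorname{Tr}\Gamma+v_1d=O(1/d)$.

For $x\ge0$, we have $\big|\frac r{r+x}-\frac1{1+x}\big|\le|r-1|$. Therefore
$$
\|s_r-s_1\|^2_{L^2(p_t)}\le\sigma_t^{-4}(r-1)^2\,\mathbb E\|X_t\|^2=O(\ell^4/d).
$$
Together with Theorem 3.1, this bounds $\|\hat s-s_1\|_{L^2(p_t)}$.

For Gaussian data, put $\Sigma_t=\alpha_t^2\Sigma+\sigma_t^2I_d$. The resolvent identity gives
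$$
\mathscr L_{\rm ESM}(s_1,t)=\|(\Omega_1-\Sigma_t^{-1})\Sigma_t^{1/2}\|_{\rm F}^2=O(d\|\widehat\Sigma-\Sigma\|^2)=O(d^2/n).
$$
The triangle inequality completes the proof. ∎

In the isotropic setting, $\|\Gamma-\theta I_d\|\to0$ in probability. Hence, if $r\to r_*\in[1,\infty]$,
$$
\frac{\sigma_t^2}d\mathscr L_{\rm ESM}(s_r,t)=\frac{1+\theta}d\Big\|\bar B-\frac{I_d}{1+\theta}\Big\|_{\rm F}^2\to\mathcal P\Big(\frac{r_*-1}{r_*+\theta}\Big)^2, \tag{12}
$$
where the limit is $\mathcal P$ for $r_*=\infty$. If also $m_0\to0$, Theorem 3.1 shows that Train tends to zero and that Test has the limit (12).

*Proof of Proposition 4.1.* We use the first part of Lemma B.5, with $\tau_0=1$ and $\tau_1=\ell/d$.

If $\psi\to x<\infty$, then $m_0\to1/(1+x)$, $m_1\to1$, $v_0\to x/(1+x)^2$ and $v_1\to0$. Thus $r_*=1+x$, and
$$
\frac{\sigma_t^2\mathcal T}d\to\frac\theta{1+\theta+x},\qquad\frac{\sigma_t^2\mathcal V}d\to\frac{\theta x}{(1+\theta+x)^2}.
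$$
Together with (12), this proves the first claim.

In the second regime, $m_0\sim\delta+1/\psi\to0$ and $\psi\tau_1\delta\to\zeta$. If $\zeta>0$, then $m_0\sim\delta$ and $m_1\sim\delta(1+1/\zeta)$, so $r_*=1+1/\zeta$. If $\zeta=0$, then $m_1\ge1/(1+\psi\tau_1)$ gives
$$
1/r\le(1+o(1))(\delta+1/\psi)(1+\psi\tau_1)\to0 .
$$
In both cases, (12) gives the stated limit. ∎

*Proof of Theorem 4.2.* We use the third part of Lemma B.5. For fixed $i$, we have $\pi_{k,i}\sim\pi_i:=(q\ell/2)^i/i!$. The ratios $\pi_{k,i+1}/\pi_{k,i}$ are at most $(d/2+1)q^2=O(q\ell)=o(1)$, uniformly in $i$. Hence $\sum_{i'>i}\pi_{k,i'}=O(q\ell\pi_i)$.

**Case 1.** Here $\psi'q^{2j-1}\to1$. The term $i=j-1$ gives $m_1\ge(1/2-o(1))\pi_{j-1}$. In $m_0$, each term with $i\le j-1$ is $O(\pi_iq^{2(j-i)-1})=O(q\pi_{j-1})$. The remaining terms sum to $O(q\ell\pi_{j-1})$. Thus $m_0\to0$ and $r\to\infty$.

**Case 2.** Here $\psi'q^{2j}\sim x\to0$. For both values of $k$, the term $i=j$ is equivalent to $\pi_j$, and the later terms sum to $o(\pi_j)$. Each term with $i<j$ is
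$$
O\big(\pi_iq^{2(j-i)-1}/x\big)=O\big(\pi_j/(\ell x)\big)=o(\pi_j).
$$
Thus $m_0\sim m_1\sim\pi_j\to0$ and $r\to1$.

In both cases we conclude by (12). ∎

### B.4 Omitted proofs of Section 5

*Proof of Proposition 5.1.* For $h\in\mathcal F$, let $y_h=(\xi+\sigma_th(\alpha_tZ_i+\sigma_t\xi))_{i\le n}$. Since $k\le D\le J$, we have $y_h\in\mathcal H_J^d$. Also $\|y_h\|^2=\sigma_t^2\widehat{\mathscr L}_{\rm DSM}(h,t)$.

Let $Q(h)$ be the minimum of $\sigma_t^2\widehat{\mathscr L}_{\rm DSM}$ over the readout, with $h$ fixed. For each output coordinate, $\min_a\{\|y-Va\|^2+a^THa\}=\langle y,G_2^{-1}y\rangle$. Lemma B.3 therefore gives, uniformly in $h$,
$$
Q(h)=\langle y_h,\mathsf My_h\rangle+O(\eta)\|y_h\|^2 .
$$

Write $y_h=y^0+y'$, where $y^0$ is the orthogonal projection onto harmonic polynomials in $\xi$. By (2) and the hypothesis on $\mathcal F$,
$$
\|y'\|^2\le\frac{\|\Delta y_h\|^2}{2d}\le\frac{\sigma_t^6C_{\mathcal F}}2 .
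$$
The block structure (3) and the first part of Lemma B.5 give $\langle y^0,\mathsf My^0\rangle=\delta(1+O(\ell^2/d))\|y^0\|^2$. Since $\mathsf M\preceq I$, the triangle inequality yields, uniformly in $h$,
$$
\sqrt{Q(h)/\delta}=\big(1+O(\ell^2/d)\big)\|y_h\|+O(\sqrt d/\ell). \tag{13}
$$

The map $\hat h$ minimizes $Q$. By (13), $\|y_{\hat h}\|\le\|y_h\|+O(\sqrt d/\ell)$ for every $h\in\mathcal F$ with $\|y_h\|^2\le d$. The choice $h=0$ has $\|y_h\|^2=d$, so this restriction does not change the infimum. Squaring gives the second claim.

Finally, $Q(\hat h)\le Q(0)=O(\ell^2)$ by (13). Since $H\succeq I_p/2$, the rescaled readout satisfies $\|\hat A\|_{\rm F}^2\le2Q(\hat h)$. By Lemma B.4, with high probability,
$$
\sigma_t^2\|\hat s-\hat h\|^2_{L^2(p_t)}\le(1+\varepsilon_t)\|\hat A\|_{\rm F}^2=O(\ell^2).
$$
This proves the first claim. ∎

*Proof of Proposition 5.2.* On $[\epsilon,T]$, the ratio $\alpha_t/\sigma_t$ is Lipschitz and stays in a compact subset of $(0,\infty)$. The shell $\mathcal S$ and all constants in Appendix B.2 can thus be chosen uniformly in $t$. On $\mathcal A$, Lemma B.2 holds for every $t$.

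In Lemma B.3, $\bar G$ does not depend on $t$, the matrix $UU^*$ is $d^{O(1)}$-Lipschitz in $t$, and the failure probability is $d^{-\omega(1)}$. A union bound over a grid of polynomial size makes that lemma, and hence Steps 1 and 2, hold for all $t$ simultaneously.

Lemma B.4, Fubini's theorem and Markov's inequality give $\int\varepsilon_t\,d\varpi(t)\le\eta$ with high probability. The errors in (11) are linear in $\varepsilon_t$, so their integrals are $O(d^{-2})$. The remaining estimates in the proof of Theorem 4.1 are uniform in $t$, and integrating them completes the proof. ∎
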